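# A Short Convergence Proof for the Hybrid PRPFR Conjugate Gradient Method under Its Line Search Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of global convergence is given for the PRPFR conjugate gradient method of Zhou, Wu, and Li. It applies to a monotone Lipschitz equation that has a solution, provided that the step length actually used satisfies the line search inequality. The original proof uses this proviso without stating it, and it holds automatically if the acceleration step is omitted or safeguarded. We bound the residual by a constant multiple of the distance between consecutive iterates, so that the squared residuals are summable. This takes no boundedness argument, no subsequence, and no contradiction. The proviso cannot be dropped: with the acceleration applied as printed, the method cycles on a strongly monotone scalar equation, so the published theorem is false in its literal form.

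## 1. Introduction

We study the system
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is,
$$(F(u)-F(v))^T(u-v)\ge 0,\qquad \forall u,v\in\mathbb R^n. \tag{2}$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $F_k=F(x_k)$.

The method of Solodov and Svaiter [2] searches from $x_k$ along a direction $d_k$ for a point $z_k=x_k+\alpha_kd_k$. It then projects $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. Zhou, Wu, and Li [1] combined this scheme with a hybrid of the PRP and FR directions, a backtracking search of the type used in [3], and Andrei's acceleration of the step length [4]. Their main result [1, Theorem 1] asserts that
$$\liminf_{k\to\infty}\|F_k\|=0 \tag{3}$$
when $F$ is Lipschitz continuous and has a zero. Their proof consists of five lemmas and a final argument by contradiction.

Gonçalves and Menezes [5] and Ou and Li [6] gave general frameworks for projection methods. Without its acceleration, the PRPFR method is an instance of the framework recalled by Jin, Wang, and Deng [7, Section 2]. The proofs in [1], in [7, Lemma 4.2 and Theorem 4.1], and in Hamiss, Alshahrani, and Syed [8, Lemma 9 and Theorem 1] follow a common plan. They first show that $\alpha_k\|d_k\|\to0$. They then suppose that the residuals stay away from zero and reach a contradiction, using the boundedness of the iterates and directions. The last two proofs do not assume Lipschitz continuity, and they also pass to convergent subsequences.

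We replace this plan by the comparison
$$\|F_k\|\le \text{const}\cdot\|x_k-z_k\|\le \text{const}\cdot\|x_k-x_{k+1}\|.$$
The projection makes the last quantity square summable, which finishes the proof.

The ingredients have precedents. The projection inequality is from [2], and the lower bound on a backtracking step is standard. Bounding a residual by a step and telescoping is familiar from the extragradient method [9] and from descent methods [10]. A related Lipschitz estimate of $\|F(z_k)\|$ appears in [7, Theorem 4.2], in a proof of a local rate under an error bound. Kimiaei, Shabani, and Breuß [11] obtain an $O(\varepsilon^{-2})$ iteration bound for directions rescaled to satisfy $\|d_k\|\le\|F_k\|$. We claim no novelty for a bound of that order. Our comparison of proofs is with [1, 7, 8]; for [5, 6, 11] we rely on their stated results.

The contributions of this paper are the following:

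(i) For monotone Lipschitz $F$ with a zero, we prove $\sum_k\|F_k\|^2<\infty$, and hence (3), whenever the steps used satisfy the line search inequality. This is the setting in which the proof in [1] operates.

(ii) The proof needs no upper bound on the step length, so it treats backtracked steps and accepted accelerated steps together.

(iii) We show that (3) can fail without the condition in (i), for every choice of the parameters. The literal statement of [1, Theorem 1] therefore cannot be proved, and we do not claim it.

Section 2 states the algorithm. Section 3 contains the proof, which uses no result from the literature. Section 4 gives the counterexample, and Section 5 concludes.

## 2. Algorithm

Fix $t>0$. For $k\ge1$, write $s=x_k-x_{k-1}$ and $y=F_k-F_{k-1}$. The two parameters of [1] are
$$\beta_k^{\rm MPRP}=\frac{F_k^Ty}{\max\{t\|d_{k-1}\|\|y\|,\|F_{k-1}\|^2\}},\qquad
\beta_k^{\rm MFR}=\frac{\|F_k\|^2}{\max\{t\|d_{k-1}\|\|F_k\|,\|F_{k-1}\|^2\}}. \tag{4}$$
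They are combined as
$$\beta_k=(1-\gamma_k)\beta_k^{\rm MPRP}+\gamma_k\beta_k^{\rm MFR},\qquad \gamma_k=\frac{\|y\|^2}{y^T\hat s}, \tag{5}$$
where $\hat s=s+\big(1+\max\{0,-s^Ty/\|y\|^2\}\big)y$. The directions are $d_0=-F_0$ and
$$d_k=-F_k+\beta_kp_k,\qquad p_k=d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k. \tag{6}$$
This is [1, (14)] with its terms regrouped, in the projected form used by Cheng [12].

*Remark 1.* Since $y^T\hat s=\|y\|^2+\max\{s^Ty,0\}$, we have $\gamma_k\in[0,1]$. If $y=0$, the formula for $\gamma_k$ is undefined, and any value in $[0,1]$ may be taken.

**Algorithm 1** (PRPFR method).

*Step 0.* Choose $x_0\in\mathbb R^n$, $0\le\varepsilon<1$, $0<\rho<1$, and $\kappa,\sigma,t>0$. Set $k=0$.

*Step 1.* Stop if $\|F_k\|\le\varepsilon$. Otherwise form $d_k$ from (4)–(6).

*Step 2.* Let $\bar\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ that satisfies
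$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{7}$$

*Step 3.* Put $w_k=x_k+\bar\alpha_kd_k$ and
$$\hat\alpha_k=\frac{-F_k^Td_k}{(F(w_k)-F_k)^Td_k}\,\bar\alpha_k \tag{8}$$
if the denominator is positive, and $\hat\alpha_k=\bar\alpha_k$ otherwise. Select $\alpha_k\in\{\bar\alpha_k,\hat\alpha_k\}$.

*Step 4.* Put $z_k=x_k+\alpha_kd_k$. Stop if $\|F(z_k)\|\le\varepsilon$. Otherwise set
$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad \lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{9}$$

*Step 5.* Increase $k$ by one and return to Step 1.

*Remark 2.* We distinguish three rules for the selection in Step 3.

- The *printed rule* of [1] always takes $\alpha_k=\hat\alpha_k$.
- The *plain rule* always takes $\alpha_k=\bar\alpha_k$.
- The *safeguarded rule* takes $\hat\alpha_k$ if it satisfies (7), and $\bar\alpha_k$ otherwise.

Under the last two rules, $\alpha_k$ always satisfies (7). The proof in [1] applies (7) to the final step $\alpha_k$ in its formula (40), but the printed rule does not guarantee this. The safeguard costs no additional evaluation of $F$, since the printed rule evaluates $F(x_k+\hat\alpha_kd_k)$ anyway and $F(w_k)$ is known from Step 2.

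*Remark 3.* In [1], Step 5 returns to Step 2. We read this as a misprint, because a new direction must be computed. The problem in [1] also mentions a convex set $S$, which enters neither the iteration nor the conclusion (3).

## 3. Convergence Analysis

Besides (2), we use the two assumptions of [1]. Differentiability of $F$ is not needed.

*Assumption 1.* There is $L>0$ such that $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in\mathbb R^n$.

*Assumption 2.* There is $x^*\in\mathbb R^n$ with $F(x^*)=0$.

Define the constants
$$c=1+\frac1{t^2},\qquad a=\min\Big\{\kappa,\frac{\rho}{c(L+\sigma)}\Big\},\qquad C=\frac{1+aL}{\sigma a^2}. \tag{10}$$

**Lemma 1.** *The directions satisfy*
$$F_k^Td_k=-\|F_k\|^2,\qquad \|F_k\|^2\le\|d_k\|^2\le c\|F_k\|^2. \tag{11}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, each parameter in (4) has absolute value at most $\|F_k\|/(t\|d_{k-1}\|)$, and hence so does their convex combination $\beta_k$. The vector $p_k$ is the component of $d_{k-1}$ orthogonal to $F_k$. Thus $\beta_kp_k$ is orthogonal to $F_k$ and has norm at most $\|F_k\|/t$. Now (11) follows from (6) and the Pythagorean theorem. □

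**Lemma 2.** *Under Assumption 1, Step 2 terminates, and $\alpha_k\ge a$ for either selection in Step 3.*

*Proof.* If $0<\alpha\le 1/(c(L+\sigma))$, then (11) gives
$$-F(x_k+\alpha d_k)^Td_k\ge\|F_k\|^2-L\alpha\|d_k\|^2\ge\Big(\frac1c-L\alpha\Big)\|d_k\|^2\ge\sigma\alpha\|d_k\|^2.$$
Every such $\alpha$ satisfies (7), so the backtracking stops with $\bar\alpha_k\ge a$. Since $F(w_k)^Td_k\le0$, the denominator in (8) does not exceed the numerator. Hence $\hat\alpha_k\ge\bar\alpha_k$. □

**Theorem 1.** *Let $F$ be monotone and satisfy Assumptions 1 and 2. Let $\{x_k\}$ be generated by Algorithm 1, and suppose that every $\alpha_k$ satisfies (7), as is automatic under the plain and safeguarded rules. Then*
$$\sum_k\|F_k\|^2\le C^2\|x_0-x^*\|^2, \tag{12}$$
*where the sum runs over all $k$ for which $x_{k+1}$ is computed. In particular, if the sequence is infinite, then $\|F_k\|\to0$, and (3) holds.*

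*Proof.* Fix $k$, and put $g=F(z_k)$ and $r=\|x_k-z_k\|=\alpha_k\|d_k\|$. Lemmas 1 and 2 give $r\ge a\|F_k\|>0$. Therefore
$$\|g\|\le\|F_k\|+Lr\le(a^{-1}+L)\,r.$$
By (9), $g^Tx_{k+1}=g^Tz_k$. Multiplying (7) by $\alpha_k$, we obtain
$$\sigma r^2\le g^T(x_k-z_k)=g^T(x_k-x_{k+1})\le(a^{-1}+L)\,r\,\|x_k-x_{k+1}\|. \tag{13}$$
Cancelling one factor $r$ yields
$$\|F_k\|\le r/a\le C\|x_k-x_{k+1}\|. \tag{14}$$

Next, $\lambda_k>0$ by (13), and $g^T(z_k-x^*)\ge0$ by (2). Hence
$$(x_k-x_{k+1})^T(x_{k+1}-x^*)=\lambda_k\,g^T(z_k-x^*)\ge0,$$
which is equivalent to
$$\|x_k-x_{k+1}\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2. \tag{15}$$
Squaring (14), inserting (15), and summing over $k$ proves (12). □

*Remark 4.* The saving comes from bounding $\|F(z_k)\|$ by a multiple of $r$ instead of by a constant. A constant bound requires a separate boundedness argument and controls only $r^2$ by $\|x_k-x_{k+1}\|$. The bound used here produces the cancellation in (13), and it holds however large the accelerated step is.

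Two further conclusions, not stated in [1], follow at once.

**Corollary 1.** *Assume the hypotheses of Theorem 1. If $\varepsilon>0$, the algorithm stops after at most $C^2\|x_0-x^*\|^2/\varepsilon^2$ updates (9). If $\varepsilon=0$ and it does not stop, then $\{x_k\}$ converges to a zero of $F$.*

*Proof.* Every term in (12) exceeds $\varepsilon^2$, which gives the first claim. For the second, (15) shows that $\{x_k\}$ has a cluster point $\bar x$, and $F(\bar x)=0$ by Theorem 1. Applying (15) with $x^*=\bar x$ shows that $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero. □

## 4. A Counterexample for the Printed Rule

The accelerated step (8) is the secant approximation to a root of $\alpha\mapsto F(x_k+\alpha d_k)^Td_k$, whereas (7) requires this function to be negative. The secant step can pass the root, and then the hyperplane need not separate $x_k$ from the solution.

**Proposition 1.** *For every choice of $\varepsilon,\rho,\kappa,\sigma,t$ in Step 0, there are a starting point $x_0$ and a continuously differentiable, strongly monotone, Lipschitz function $F:\mathbb R\to\mathbb R$ with $F(0)=0$ such that the printed rule generates an infinite sequence with $|F_k|=2$ for all $k$.*

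*Proof.* Let $R=4\kappa$ and $x_0=R$, and define
$$F(x)=\frac xR+h\Big(\frac xR\Big),\qquad
h(u)=\begin{cases}\sin\pi u,&|u|\le\frac12,\\ \operatorname{sign}u,&|u|>\frac12.\end{cases}$$
The function $F$ is odd and continuously differentiable, with $1/R\le F'\le(1+\pi)/R$. Moreover, $F(x)=1+x/R$ for $x\ge R/2$. In dimension one, $p_k=0$, so $d_k=-F_k$.

Suppose that $x_k=R$. Then $F_k=2$ and $d_k=-2$. By Lemma 2, Step 2 returns some $\bar\alpha_k\in(0,R/4]$. Thus $w_k=R-2\bar\alpha_k\ge R/2$, and
$$(F(w_k)-F_k)\,d_k=\frac{4\bar\alpha_k}{R}>0.$$
Formula (8) gives $\hat\alpha_k=R$, so $z_k=-R$ and $F(z_k)=-2$. Neither stopping test is met, and (9) gives $x_{k+1}=z_k=-R$. Since $F$ is odd, the same computation sends $-R$ to $R$. Hence $x_k=(-1)^kR$ and $|F_k|=2$ for all $k$. Also $y=\pm4\ne0$ for every $k\ge1$, so all quantities in (4)–(6) are defined. □

With $\kappa=1$, the value used in the experiments of [1], the iterates are $4,-4,4,\dots$. At each accelerated step the left side of (7) equals $-4$, so the safeguarded rule rejects that step, and Theorem 1 applies to the safeguarded run.

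## 5. Conclusion

For a monotone Lipschitz equation with a solution, the PRPFR method converges whenever its steps satisfy the line search inequality. After two elementary lemmas, the proof consists of the inequalities (14) and (15) and one summation. The condition on the steps cannot be omitted, but it can be enforced at no additional cost in function evaluations per iteration.

Two questions are not addressed here: (i) Does the printed rule converge if one assumes only the strict separation $F(z_k)^T(x_k-z_k)>0$ at every iteration? (ii) Does the safeguarded rule outperform the plain rule in practice?
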